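# Fitting Block Models, Privately: Nearly Tight Bounds on the Excess Risk Due to Node Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The node-private graphon estimator analyzed by Borgs, Chayes, Smith and Zadik pays $k^2\log n/(n\epsilon)$ for privacy when it fits $k$ equal blocks to an $n$-vertex graph. They ask whether this term is necessary. It is the optimization error of a private least-squares fit, and we determine how small that error can be.

We study the *excess risk*, the squared $\delta_2$ error of the output minus that of the best $k$-block model. The setting is pure node privacy, arbitrary $[0,1]$-valued graphons and a known sparsity parameter. With $N=n\epsilon$, we prove lower bounds of order $k^4/N^2$ for $k^2\le N\le k^{7/3}$, of order $\sqrt{k/N}$ for $k^{7/3}\le N\le k^3$, of order $k^2/N$ for larger $N$, and of order $k^2\log N/N$ for $N\ge k^{15}$.

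For $k\le\sqrt n$, inefficient algorithms match these bounds within a factor $O(\log k)$, and within a constant in the last range, up to an additive term independent of $\epsilon$. Thus even a logarithm is unavoidable for large $N$, while a new algorithm improves the term polynomially between $k^2$ and $k^3$. The lower bounds use misspecified graphons and do not apply to exact block models.

## 1 Introduction

A block model summarizes a network by a small table of connection probabilities. Real networks do not follow such a model exactly, so the analyst looks for the table that fits best. When the vertices are people, that table should also hide each person's connections. This paper asks how much of the fit must be given up in return.

**Graphons and Block Approximations.** A *graphon* is here a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $G_n(\rho W)$ gives its vertices independent uniform labels $x_1,\dots,x_n$. It then includes each edge $ij$ independently with probability $\rho W(x_i,x_j)$.

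An *equipartition* is a map $\pi:[0,1]\to[k]$ whose classes have measure $1/k$. For a $k\times k$ matrix $B$, put $B_\pi(x,y)=B_{\pi(x)\pi(y)}$ and $\delta_2(B,W)=\inf_\pi\|B_\pi-W\|_2$. The *excess risk* of $B$ is
$$\operatorname{exc}_W(B)=\delta_2(B,W)^2-\min_{B'}\delta_2(B',W)^2 .$$
The subtracted quantity is the squared *agnostic error*, which no $k$-block output can avoid.

**Node Privacy.** Let $d_v(G,G')$ be the least number of vertices whose incident edges must be changed to turn $G$ into $G'$. An algorithm $\mathcal A$ is *$\epsilon$-node-DP* if
$$\mathbb P(\mathcal A(G)\in\mathcal S)\le e^{\epsilon d_v(G,G')}\,\mathbb P(\mathcal A(G')\in\mathcal S)$$
for all $n$-vertex graphs $G,G'$ and all events $\mathcal S$.

**Earlier Bounds.** Borgs, Chayes and Smith [4] fitted block models by applying the exponential mechanism [13] to a least-squares score. Borgs, Chayes, Smith and Zadik [5] sharpened the analysis. Their mean squared error bound contains the term $k^2\log n/(n\epsilon)$, whose necessity they leave open. The term enters at a single point of the proof: the output has a score within $O(\rho^2k^2\log n/(n\epsilon))$ of the maximum [4, Lemma 8]. Their own lower bound is $\Omega(1/(n\epsilon)^2)$, for models with unequal blocks.

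Chen et al. [6] obtained the same term in polynomial time for fixed $k$. They also proved that small constant error requires $n=\Omega(k^2/\epsilon)$. That result locates a threshold, but not the rate beyond it. More recent lower bounds [9, 12] concern recovery of the vertex labels.

### 1.1 Contributions

We bound the minimax excess risk in terms of $N=n\epsilon$.

**Theorem 1 (Informal).** *For $k\ge2$, every $\epsilon$-node-DP algorithm has worst-case expected excess risk $\Omega(\psi_k(N))$, with $\psi_k$ as below. If $k\le\sqrt n$ and $\rho$ is known, the last column is achievable, up to a constant factor and an additive $\widetilde O(\sqrt{k/n}+1/\sqrt{\rho n})$.*

| Range | Lower bound $\psi_k(N)$ | Upper bound |
|---|---|---|
| $N\le k^2$ | $1$ | $1$ |
| $k^2<N\le k^{7/3}$ | $k^4/N^2$ | $k^4/N^2+\sqrt{k/N}\,\log k$ |
| $k^{7/3}<N\le k^3$ | $\sqrt{k/N}$ | $\sqrt{k/N}\,\log k$ |
| $k^3<N<k^{15}$ | $k^2/N$ | $(k^2/N)\log k$ |
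| $N\ge k^{15}$ | $(k^2/N)\log N$ | $(k^2/N)\log N$ |

The first row is essentially the threshold of [6].

**Where the Term Is Necessary.** We construct graphons with exponentially many tied optimal partitions. A set of $\eta n$ vertices can break the tie in any direction it chooses, and ignoring its choice costs $\Omega(\eta)$. This works because each of these vertices touches the whole graph. A packing argument in the style of [8] then applies. To obtain the logarithm, we make $\Theta(k^2)$ statistics of the optimal matrix each record $\Theta(\log N)$ binary choices, while keeping the choices tied.

**Where It Can Be Improved.** The optimal matrices of a fixed graph lie in a set of Gaussian width $\widetilde O(k^{-1/2})$, apart from edge noise. This set depends on the private data. We show how to exploit its small width nonetheless, by running the exponential mechanism over a base measure that is itself private.

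**Scope.** We answer the question of [5] for the excess risk, and for the score guarantee from which their term comes. Our lower bounds say nothing about exact block models, or about guarantees that multiply the agnostic error by a constant larger than one. We do not optimize the exponent $15$ or the nonprivate term, and our algorithms are not efficient.

## 2 Notation and Preliminaries

**Norms.** Norms and inner products of vectors and matrices are normalized: on $\mathbb R^d$, $\|x\|_p^p=\frac1d\sum_i|x_i|^p$. We write $\|\cdot\|$ for $\|\cdot\|_2$, and $d_H$ for the Hausdorff distance in $\|\cdot\|_1$. The letters $c,C$ denote positive absolute constants. Let $\mathcal B$ be the set of symmetric $k\times k$ matrices with entries in $[0,1]$.

**Quotients.** The *quotient* $q_\pi(W)$ is the $k\times k$ matrix of averages of $W$ over pairs of classes of $\pi$. Let $K(W)$ be the set of quotients over all equipartitions. We use the same notation for $n\times n$ matrices when $k$ divides $n$. For a bounded set $K$, define
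$$\Phi_K(B)=\sup_{q\in K}\big(2\langle B,q\rangle-\|B\|^2\big)=\sup_{q\in K}\big(\|q\|^2-\|B-q\|^2\big),$$
$$\operatorname{val}(K)=\sup_{q\in K}\|q\|^2,\qquad \operatorname{gap}_K(B)=\operatorname{val}(K)-\Phi_K(B).$$
Expanding the square gives $\delta_2(B,W)^2=\|W\|^2-\Phi_{K(W)}(B)$. Hence $\operatorname{exc}_W=\operatorname{gap}_{K(W)}$. If $q^*\in K$ has maximal norm and $B$ has entries in $[0,1]$, then
$$\operatorname{gap}_K(B)\le\|B-q^*\|^2,\qquad |\Phi_K(B)-\Phi_{K'}(B)|\le2d_H(K,K').\tag{2.1}$$

**Tools.** The *width* of $K$ is $w(K)=\mathbb E\sup_{q\in K}\langle g,q\rangle$, where $g$ has independent standard Gaussian entries. We use standard inequalities for Gaussian and Rademacher processes from [10], and the following extension result.

**Proposition 2.1** ([5]). *An algorithm that is $\epsilon$-DP on a subset of a metric space, with respect to the ambient metric, agrees on that subset with an algorithm that is $2\epsilon$-DP on the whole space.*

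## 3 Private Block Model Fitting

**Model.** The analyst knows $\rho\in(0,1]$, observes $G\sim G_n(\rho W)$, and outputs a $k\times k$ matrix. The rate of interest is
$$\mathcal E_k(\rho,\epsilon,n)=\inf_{\mathcal A\ \epsilon\text{-node-DP}}\ \sup_W\ \mathbb E\big[\operatorname{exc}_W(\mathcal A(G))\big].$$
Put
$$N=n\epsilon,\qquad \Delta_n=(\log n)^{3/2}\Big(\sqrt{k/n}+1/\sqrt{\rho n}\Big).$$

**Main Results.**

**Theorem 3.1.** *For all $k\ge2$, $n\ge1$, $\epsilon>0$ and $\rho\in(0,1]$,*
$$\mathcal E_k(\rho,\epsilon,n)\ge c\,\psi_k(N).$$
*This holds even when $W$ is restricted to step functions with $\int W=1/2$.*

After doubling, the hard graphons are therefore normalized and bounded by $2$, as the model of [5] requires.

**Theorem 3.2.** *For $2\le k\le\sqrt n$,*
$$\mathcal E_k(\rho,\epsilon,n)\le C\min\Big\{1,\ \frac{k^4}{N^2}+\sqrt{\frac kN}\log k,\ \frac{k^2}{N}\log\Big(e+\frac N{k^2}\Big)\Big\}+C\Delta_n .$$

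**The Rate.** Suppose that $k\le\sqrt n$ and $\Delta_n\le\psi_k(N)$. The two theorems then determine $\mathcal E_k$ within a factor $O(\log k)$. They determine it within a constant if also $N\le k^{7/3}/(\log k)^{2/3}$ or $N\ge k^{15}$. Two examples show the contrast.

- Fix $k$ and $\rho$, and let $\epsilon=n^{-\gamma}$ with $\frac12<\gamma<1$. Then $\mathcal E_k=\Theta(\log n/(n\epsilon))$, exactly the order of the term in [5].
- Let $\rho=\epsilon=1$ and $n\asymp k^{7/3}$. Then $\mathcal E_k=\widetilde\Theta(k^{-2/3})$, whereas that term is $\widetilde\Theta(k^{-1/3})$.

**A Lower Bound on the Score.** For an adjacency matrix $A$, the score of [4, 5] is $\operatorname{Score}(B,A)=\max_\pi(\|A\|^2-\|A-B_\pi\|^2)$.

**Corollary 3.3.** *Let $2\le k\le\sqrt n$ with $k\mid n$. Suppose an $\epsilon$-node-DP algorithm outputs $\hat B\in\mathcal B$ with*
$$\mathbb E\operatorname{Score}(\rho\hat B,A)\ge\max_{B\in\mathcal B}\operatorname{Score}(\rho B,A)-\rho^2\nu^2$$
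*on every graph of maximum degree at most $2\rho n$. Then $\nu^2\ge c\psi_k(N)-C\Delta_n$.*

## 4 A General Technique for Private Sets of Small Width

In this section $\mathcal B$ may be any closed convex subset of $[0,1]^d$ with $d\ge4$. Let $\Pi$ be the Euclidean projection onto it. Write $p_s(x)=(2s)^{-d}e^{-d\|x\|_1/s}$ for the product Laplace density of scale $s$.

**Algorithm 1.** The input is a finite nonempty set $K\subset\mathcal B$ and a number $M\ge d$. Set $R=d/M$ and $\sigma=\sqrt{R\log d}$, so that $\sigma\ge R$. Let $P_K$ be the law of $\Pi(Z+\sigma X)$ in the following experiment.

1. Draw $Y$ with density proportional to $\max_{q\in K}p_\sigma(y-q)$.
2. Draw $Z$ with density proportional to $\max_{q\in K}e^{-M\|Y-q\|_1}p_R(z-q)$.
3. Independently draw $X\in\mathbb Z^d$ with $\mathbb P(X=v)\propto d^{-\sum_i|v_i|}$.

Output a sample from the probability measure $\mathcal Q_K\propto e^{M\Phi_K}P_K$.

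The first step guesses a very noisy copy of the optimum. The second removes most of the noise, and the third guesses the few large errors that remain.

**Proposition 4.1.** *For all $K,K'$ we have $\mathcal Q_K\le e^{16Md_H(K,K')}\mathcal Q_{K'}$. Moreover,*
$$\mathbb E_{B\sim\mathcal Q_K}\operatorname{gap}_K(B)\le C\Big(R^2+\big(w(K)+\tfrac1d\big)\sqrt{R\log d}\Big).$$
*If $P_K$ is replaced by the image under $\Pi$ of the uniform measure on $[0,1]^d$, the first inequality still holds and the expected gap is at most $R\log(e/R)$.*

The last sentence is the usual exponential mechanism. The density in step 1 is Shtarkov's normalized maximum likelihood; its Gaussian version is related to width in [14]. Denoising by projection onto a *public* set appears in [15], and private amplification of a small success probability in [2, 11].

## 5 Proof of Theorem 3.1

**Definitions and Notation.** The Hartley matrix of order $p$ has entries
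$$\operatorname{cas}_p(i,j)=\cos(2\pi ij/p)+\sin(2\pi ij/p).$$
It is symmetric and its entries have absolute value at most $\sqrt2$. Its rows are orthogonal, each with sum of squares $p$.

Let $m=\lfloor k/2\rfloor$. Divide $[0,1]$ into intervals $T_1,\dots,T_m$ of length $2/k$ and, for odd $k$, one leftover interval of length $1/k$. Call these intervals *types*, and let $t(x)$ be the type of $x$. Put $U(x,y)=\operatorname{cas}_{\lceil k/2\rceil}(t(x),t(y))$. Rows of $U$ belonging to different types are at squared $L_2$ distance at least $2\lceil k/2\rceil/k\ge1$.

A *perturbation* is a symmetric function $V$ with $|V|\le1$ that vanishes when either argument is in the leftover type. It defines the graphon
$$W_V=\tfrac12+\tfrac18\Big(U-\textstyle\int U+\frac1{100}V\Big).$$
All our perturbations are step functions with $\int V=0$.

A *split* is a function $f:T_1\cup\dots\cup T_m\to\{\pm1\}$ with mean zero on each $T_t$. A *labeling* $\kappa$ is a bijection from $[k]$ to the pairs $(t,\pm1)$, together with the leftover type if there is one. A split and a labeling define an equipartition each of whose classes lies in one type. We call such equipartitions *pure*.

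For $x$ uniform in $T_t$ and $y$ independently uniform in $T_u$, put
$$v_{tu}=\mathbb EV(x,y),\qquad \ell_{tu}=\mathbb E f(x)V(x,y),\qquad b_{tu}=\mathbb Ef(x)f(y)V(x,y).$$
The entry of the quotient of $V$ at $((t,s),(u,s'))$ equals $v_{tu}+s\ell_{tu}+s'\ell_{ut}+ss'b_{tu}$. With averages taken over $t,u\in[m]$, the squared norm of that quotient is therefore
$$(2m/k)^2\big(\operatorname{avg}v_{tu}^2+F(f)\big),\qquad F(f):=\operatorname{avg}\big(2\ell_{tu}^2+b_{tu}^2\big).\tag{5.1}$$

**Auxiliary Lemmata.**

**Lemma 5.1.** *Let $D\ge5k\log_2k$. Let $W_\theta$, $\theta\in\{\pm1\}^D$, be graphons that agree whenever both arguments lie outside a set $S$ of measure at most $\eta\le D/(16N)$. Suppose that every $B$ determines a list of at most $k!$ sign vectors with the following property: each $\theta$ with $\operatorname{exc}_{W_\theta}(B)<\tau$ is within Hamming distance $D/20$ of the list. Then every $\epsilon$-node-DP algorithm has expected excess risk at least $\tau/4$ on some $W_\theta$.*

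*Proof.* Let $\mathcal S_\theta=\{B:\operatorname{exc}_{W_\theta}(B)<\tau\}$. A Hamming ball of radius $D/20$ has at most $2^{0.3D}$ points, and $k!\le2^{0.2D}$. So each $B$ lies in at most $2^{D/2}$ of the sets $\mathcal S_\theta$.

If the conclusion fails, then $\mathbb P(\mathcal A(G_\theta)\in\mathcal S_\theta)\ge3/4$ for every $\theta$, where $G_\theta\sim G_n(\rho W_\theta)$. Fix $\theta_0$. Couple $G_\theta$ with $G_{\theta_0}$ so that they differ only at vertices whose labels are in $S$. By Markov's inequality, there are at most $4\eta n$ such vertices with probability at least $3/4$. Privacy gives
$$\mathbb P(\mathcal A(G_{\theta_0})\in\mathcal S_\theta)\ge\tfrac12e^{-4\eta N}\ge\tfrac12e^{-D/4}.$$
Summing over $\theta$ yields $2^{D-1}e^{-D/4}\le2^{D/2}$, which is false for $D\ge10$. ∎

The next lemma reduces the optimization over all equipartitions to an optimization over splits.

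**Lemma 5.2.** *Each pair $(B,\kappa)$ determines $m\times m$ arrays $\hat v,\hat\ell$ such that the following holds, with an absolute constant $C_1$. If $V$ is a perturbation and $\operatorname{exc}_{W_V}(B)<\tau$, then for some split $f$ and labeling $\kappa$,*
$$F(f)\ge\sup F-C_1\tau,\qquad \|\hat v-v\|^2+\|\hat\ell-\ell\|^2\le C_1\tau .$$
*These conclusions persist if $f$ is negated on a type and $\kappa$ is changed accordingly.*

*Proof.* Write $W=W_V$. Choose an equipartition $\pi$ with
$$\big(\operatorname{val}(K(W))-\|q_\pi(W)\|^2\big)+\|B-q_\pi(W)\|^2<\tau.\tag{5.2}$$
Choose a class uniformly, and two independent uniform points $x,x'$ in it. Let $\iota$ be the probability that their types differ. The distance from $U$ to functions of $(\pi(x),\pi(y))$ is at least its distance to functions of $(\pi(x),y)$. Hence
$$\|U\|^2-\|q_\pi(U)\|^2\ge\tfrac12\mathbb E\|U(x,\cdot)-U(x',\cdot)\|^2\ge\iota/2 .$$

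We first round $\pi$ to a pure equipartition. Let $p(t|a)$ be the fraction of class $a$ lying in type $t$. Cut the types into $k$ cells of length $1/k$. Let $t(j)$ be the type of cell $j$, and $P_{aj}$ the fraction of class $a$ in that cell. Then $P$ is doubly stochastic, and
$$1-\iota=\frac1k\sum_{a,j}P_{aj}\,p(t(j)|a).$$
By Birkhoff's theorem, some bijection $a\mapsto j(a)$ satisfies $\frac1k\sum_ap(t(j(a))|a)\ge1-\iota$. Keep in class $a$ its points of type $t(j(a))$, and redistribute the other points. This gives a pure $\pi'$ that differs from $\pi$ on measure at most $\iota$. Consequently, for every bounded $\Xi$,
$$\|q_\pi(\Xi)-q_{\pi'}(\Xi)\|_1\le4\iota\|\Xi\|_\infty.$$

Since $\|q_{\pi'}(U)\|=\|U\|$, expanding the squares gives
$$\big\|q_{\pi'}(U+\tfrac V{100})\big\|^2-\big\|q_\pi(U+\tfrac V{100})\big\|^2\ge\Big(\frac12-\frac{16\sqrt2}{100}-\frac8{10^4}\Big)\iota\ge\frac\iota4 .$$
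Adding a constant to a function shifts all its squared quotient norms equally. Thus $\|q_{\pi'}(W)\|^2\ge\|q_\pi(W)\|^2+\iota/256$. By (5.2), we obtain $\iota\le256\tau$ and $\|q_{\pi'}(W)\|^2\ge\operatorname{val}(K(W))-\tau$. Also $\|q_\pi(W)-q_{\pi'}(W)\|^2\le4\iota$, so $\|B-q_{\pi'}(W)\|^2\le C\tau$.

Let $f,\kappa$ describe $\pi'$. For pure equipartitions, the inner product of the quotients of $U$ and $V$ always equals $\langle U,V\rangle$. So (5.1) gives the first conclusion.

The labeling turns $U$ into a $k\times k$ matrix. Set
$$\hat V=800\big(B-\tfrac12-\tfrac18(U-\textstyle\int U)\big),$$
so that $\|\hat V-q_{\pi'}(V)\|^2\le C\tau$. Define
$$\hat v_{tu}=\tfrac14\sum_{s,s'}\hat V_{(t,s),(u,s')},\qquad \hat\ell_{tu}=\tfrac14\sum_{s,s'}s\,\hat V_{(t,s),(u,s')}.$$
Bessel's inequality on each $2\times2$ block gives the second conclusion. The final assertion holds because that change leaves $\pi'$ the same. ∎

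**The Tie-Breaking Construction.** Fix an integer $r\ge1$ and $0<\eta\le1/300$. Fix an $m\times r$ matrix $Q$ and a symmetric $r\times r$ matrix $J$ such that, for some $\lambda\ge0$,
$$4Q^{\mathsf T}Q+J=\lambda I,\qquad \|Q\|_\infty\le\tfrac14,\qquad \|J\|_\infty^2\le\eta/300 .\tag{5.3}$$
Here $\|\cdot\|_\infty$ is the largest absolute value of an entry. Subdivide each $T_t$, $t\le m$, as follows.

- Half of $T_t$ consists of *anchors*. A function $a$ equals $+1$ on half of the anchors and $-1$ on the rest. It is zero off the anchors.
- The set $S$ occupies a fraction $\eta$ of $T_t$, divided equally between the two kinds of anchor.
- The other half of $T_t$ is cut into $2r$ equal cells, indexed by $(j,\chi)\in[r]\times\{\pm1\}$. Write $j(x),\chi(x)$ for the indices of $x$, and set $\chi=0$ on anchors.

For $\theta\in\{\pm1\}^{m\times r}$, let $\chi_\theta(x)=\chi(x)\theta_{t(x)j(x)}$. On the first $m$ types define
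$$\begin{aligned}V_\theta(x,y)={}&a(x)a(y)+\tfrac14\big[a(x)1_S(x)\chi_\theta(y)+a(y)1_S(y)\chi_\theta(x)\big]\\&+\chi(x)Q_{t(y)j(x)}+\chi(y)Q_{t(x)j(y)}+1_{t(x)=t(y)}\,\chi(x)\chi(y)J_{j(x)j(y)} .\end{aligned}$$
This is a perturbation of integral zero. It depends on $\theta$ only when one argument lies in $S$. The matrix $Q$ records a split in the quotient, and $J$ cancels the preference between splits that this record would create.

For a split $f$, let $z_{tj}\in[-1,1]$ be the mean of $f\chi$ over the two cells $(j,\pm1)$ of $T_t$. Put $D=mr$.

**Lemma 5.3.** *Let $\tau=10^{-6}\eta/(8C_1)$, and suppose that $B$ has excess risk less than $\tau$ for $W_{V_\theta}$. Then the split in Lemma 5.2 can be chosen so that*
$$\ell_{tu}=\frac1{2r}\sum_jQ_{uj}z_{tj},\qquad \frac\lambda D\big(1-\|z\|^2\big)+\eta\|z-\theta\|_1\le\frac\eta{100}.\tag{5.4}$$

*Proof.* Write $\mathbb E_t$ for the mean over $T_t$, and put
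$$\alpha_t=\mathbb E_t[fa],\quad e_t=\mathbb E_t[fa1_S],\quad\gamma_t=\frac1{8r}\sum_j\theta_{tj}z_{tj},\quad \mathcal J_t=\frac{z_t^{\mathsf T}Jz_t}{4r^2}.$$
Negating $f$ on some types, we may assume that all $\alpha_t\ge0$. The functions $f$, $a$, $a1_S$, and $\chi$ times any function of $j$, all have mean zero on each type. This gives the formula for $\ell_{tu}$, and also
$$b_{tu}=\alpha_t\alpha_u+e_t\gamma_u+e_u\gamma_t+1_{t=u}\mathcal J_t .$$

Compare this with
$$b^*_{tu}=\tfrac14+\eta(\gamma_t+\gamma_u)+1_{t=u}\mathcal J_t.$$
Put $\delta_t=\frac12-\alpha_t\ge0$. Then $0\le\eta-e_t\le\delta_t$ and $\frac14-\alpha_t\alpha_u\ge(\delta_t+\delta_u)/4$. Since $|\gamma_t|\le1/8$, we have $b^*_{tu}-b_{tu}\ge0$. Also
$$b^*_{tu}+b_{tu}\ge\tfrac14-\tfrac\eta2-\tfrac12\|J\|_\infty\ge0.$$
Therefore
$$F(f)\le F^*(z):=\operatorname{avg}\big(2\ell_{tu}^2+(b^*_{tu})^2\big).$$
The split $a+\chi_\theta$ has $z=\theta$ and attains equality, so $\sup F\ge F^*(\theta)$.

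Expand $(b_{tu}^*)^2$ around $1/4$. The terms $2\operatorname{avg}\ell_{tu}^2$ and $\frac1{2m}\operatorname{avg}_t\mathcal J_t$ add up to
$$\operatorname{avg}_t\frac{z_t^{\mathsf T}(4Q^{\mathsf T}Q+J)z_t}{8mr^2}=\frac{\lambda}{8D}\|z\|^2 .$$
Hence
$$F^*(z)=\frac1{16}+\frac\lambda{8D}\|z\|^2+\frac\eta8\langle\theta,z\rangle+\mathrm{err}(z),\qquad0\le\mathrm{err}(z)\le\frac{\eta^2+\|J\|_\infty^2}8 .$$
Now use $F^*(z)\ge F^*(\theta)-C_1\tau$ and $1-\langle\theta,z\rangle=\|z-\theta\|_1$. They bound the left side of the inequality in (5.4) by $8C_1\tau+\eta^2+\|J\|_\infty^2\le\eta/100$. ∎

**Proof of Theorem 3.1.** We apply Lemma 5.1 three times. Each time, the list contains one sign vector for each labeling $\kappa$. Let $k_0$ and $N_0$ be sufficiently large absolute constants, with $k_0^{15}\ge N_0$.

*(i) The bound $\min\{1,k^4/N^2\}$, for $k\ge k_0$.* Put $D=\lfloor m(m-1)/4\rfloor$ and $\eta=\min\{1,D/(16N)\}$. Let $S$ occupy a fraction $\eta$ of each $T_t$, $t\le m$.

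List $2D$ unordered pairs of distinct elements of $[m]$. Let the symmetric matrix $\Theta$ equal $\theta_j$ on pair $j$, equal $-\theta_j$ on pair $D+j$, and vanish elsewhere. Take
$$V_\theta(x,y)=\tfrac12\big(1_S(x)+1_S(y)\big)\Theta_{t(x)t(y)},$$
for which $v=\eta\Theta$.

If $B$ has excess risk less than $\tau$, Lemma 5.2 shows that the signs of $\hat v$ recover $\theta$ with at most $C_1\tau m^2/\eta^2$ errors. This is at most $D/20$ for $\tau=c\eta^2$, and Lemma 5.1 applies.

*(ii) The bound $\min\{\sqrt{k/N},k^2/N\}$, for $k\ge k_0$ and $N\ge k^{7/3}$.* Take
$$r=\min\{m,\lfloor\sqrt{N/m}\rfloor\},\qquad \eta=\frac{mr}{16N},\qquad Q_{uj}=\tfrac18\operatorname{cas}_m(u,j),\qquad J=0.$$
Then $\eta\le1/r\le1/300$ and $D=mr\ge5k\log_2k$. Condition (5.3) holds with $\lambda=m/16$.

Take $\tau$ as in Lemma 5.3, and define $\hat z_{tj}=16r\operatorname{avg}_u\hat\ell_{tu}\operatorname{cas}_m(u,j)$. The same formula applied to $\ell$ returns $z$. By Bessel's inequality,
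$$\|\hat z-z\|^2\le256rC_1\tau\le32\cdot10^{-6}.$$
Together with (5.4), this gives $\|\hat z-\theta\|_1<1/20$. So $\operatorname{sgn}\hat z$ has fewer than $D/20$ errors. Lemma 5.1 gives a lower bound of order $\eta=mr/(16N)$, as required.

*(iii) The bound $k^2\log N/N$, for all $k\ge2$ and $N\ge\max\{k^{15},N_0\}$.* Take
$$L=\Big\lfloor\frac{\log_3N}{100}\Big\rfloor,\qquad r=mL,\qquad D=m^2L,\qquad\eta=\frac D{16N},\qquad\beta=\eta^{1/3}.$$
Index $[r]$ by pairs $(u,l)\in[m]\times[L]$. Set
$$Q_{u,(u',l)}=\beta3^{-l}1_{u=u'},\qquad \lambda=\beta^2,\qquad J=\beta^2I-4Q^{\mathsf T}Q.$$
Then $\|J\|_\infty^2\le\eta^{4/3}$.

Let $\omega=D\eta^{1/6}$. Since $m^{14}\le N^{14/15}$, we have $\omega\le L^{7/6}N^{-1/90}$. For large $N_0$, it follows that $3\omega<3^{-L}$, that $\eta\le300^{-3}$, and that $D\ge5k\log_2k$. In particular, (5.3) holds. Again take $\tau$ as in Lemma 5.3.

By (5.4),
$$\sum_{t,j}(1-|z_{tj}|)\le D(1-\|z\|^2)\le D^2\eta/\beta^2=\omega^2.$$
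By Lemma 5.2, every entry satisfies $|\hat\ell_{tu}-\ell_{tu}|\le m\sqrt\eta$. Since $\frac{2r}\beta\ell_{tu}=\sum_l3^{-l}z_{t,(u,l)}$, we obtain
$$\Big|\frac{2r}\beta\hat\ell_{tu}-\sum_{l=1}^L3^{-l}\operatorname{sgn}z_{t,(u,l)}\Big|\le2\omega+\omega^2<3^{-L}.$$
Distinct sums $\sum_{l\le L}\pm3^{-l}$ differ by at least $2\cdot3^{-L}$. Hence $\hat\ell$ determines $\operatorname{sgn}z$ exactly. By (5.4), this sign vector differs from $\theta$ in at most $D/100$ places. Lemma 5.1 gives a lower bound of order $\eta\asymp k^2\log N/N$.

The only remaining case is $k<k_0$ and $N<k_0^{15}$, where $\psi_k(N)=O(1)$. An $\epsilon$-node-DP algorithm is also private for every larger parameter. So (iii), applied at $N=k_0^{15}$, gives a positive absolute lower bound. ∎

## 6 Proof of Proposition 4.1

**Definitions and Notation.** Put $w=w(K)+1/d$, and fix $q^*\in K$ of maximal norm. For real $t$ let $h(t)=\min\{t^2/\sigma,|t|\}$, and for vectors let $h(x)=\frac1d\sum_ih(x_i)$. Since $h(3t)\le9h(t)$,
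$$h(x+y+z)\le9\big(h(x)+h(y)+h(z)\big).\tag{6.1}$$

**Key Lemma.**

**Lemma 6.1.** *For $s>0$, there is a partition of $K$ into sets $K_j$ with centers $c_j$ such that $\|q-c_j\|^2\le ws$ on $K_j$, and the following holds. If $\phi\ge0$ depends only on the absolute values of the coordinates, then*
$$\sum_j\int\phi(x-c_j)\max_{q\in K_j}p_s(x-q)\,dx\le e^{Cdw/s}\,\mathbb E_{\xi\sim p_s}\phi(\xi).$$

*Proof.* Take a maximal $\sqrt{ws}$-separated subset of $K$ as the centers, and assign each point to a nearest one. By Sudakov's minoration, the logarithm of their number is at most $Cdw^2/(ws)=Cdw/s$.

Write $x=c_j+\xi$. Convexity of the norm gives
$$p_s(x-q)\le p_s(\xi)\exp\big(\tfrac ds\langle\operatorname{sgn}\xi,q-c_j\rangle\big).$$
Under $p_s$, the signs are uniform and independent of the absolute values. By Jensen's inequality, the $j$th integral is therefore at most
$$\mathbb E\phi(\xi)\cdot\mathbb E\exp\Big(\sqrt{\pi/2}\,\tfrac ds\max_{q\in K_j}\langle g,q-c_j\rangle\Big).$$
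The exponent has mean at most $Cdw/s$. As a function of $g$, its squared Lipschitz constant in the unnormalized Euclidean metric is at most $Cdw/s$. Gaussian concentration bounds the last expectation by $e^{Cdw/s}$. ∎

**Proof of Proposition 4.1.**

*Privacy.* Let $\Delta=d_H(K,K')$. Replacing $K$ by $K'$ changes the unnormalized densities in steps 1 and 2 by factors of at most $e^{M\Delta}$ and $e^{2M\Delta}$. After normalization, $P_K$ and $P_{K'}$ are within a factor $e^{6M\Delta}$. By (2.1), the final weight changes by at most $e^{2M\Delta}$. One more normalization gives $e^{16M\Delta}$.

*Reduction to a small success probability.* Nonnegativity of relative entropy and (2.1) give, for every $\alpha>0$,
$$\mathbb E_{\mathcal Q_K}\operatorname{gap}_K\le-\frac1M\log\mathbb E_{P_K}e^{-M\operatorname{gap}_K}\le\alpha+\frac1M\log\frac1{P_K(\|B-q^*\|^2\le\alpha)}.\tag{6.2}$$
For the uniform base measure, take $\alpha=R$ and a subcube of side $\sqrt R$ containing $q^*$. This proves the last assertion of the proposition. We now bound the probability in (6.2) for Algorithm 1.

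*Step 1.* Write $\Lambda(q)=\|Y-q\|_1-\|Y-q^*\|_1$. Call $Y$ *good* if
$$\Lambda(q)\ge\tfrac13h(q-q^*)-6w\quad\text{for all }q\in K.$$

Suppose first that $Y=q^*+\xi$ with $\xi\sim p_\sigma$. In one coordinate,
$$\mathbb E\big(|\xi_1-t|-|\xi_1|\big)=\sigma\big(e^{-|t|/\sigma}-1+|t|/\sigma\big)\ge h(t)/3.$$
Symmetrization, the contraction principle and comparison with Gaussians give
$$\mathbb E\max_{q\in K}\big(\mathbb E\Lambda(q)-\Lambda(q)\big)\le2\sqrt{\pi/2}\,w\le3w.$$
The maximum is nonnegative, because $\Lambda(q^*)=0$. By Markov's inequality, this $Y$ is good with probability at least $1/2$.

Lemma 6.1 with $\phi=1$ shows that the actual density in step 1 is at least $e^{-Cdw/\sigma}p_\sigma(y-q^*)$. Thus the actual $Y$ is good with probability at least $\frac12e^{-Cdw/\sigma}$.

*Step 2.* Fix a good $Y$. The density of $Z$ is proportional to $\max_qe^{-M\Lambda(q)}p_R(z-q)$. This function has integral at least $1$, by the term $q=q^*$.

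Apply Lemma 6.1 with $s=R$. For $q\in K_j$ we have $h(q-c_j)\le wR/\sigma\le w$. By (6.1) and goodness,
$$\tfrac1{27}h(z-q^*)-\Lambda(q)\le\tfrac13h(z-c_j)+7w .$$
Using $\phi=e^{Mh/3}$ in the lemma, we get
$$\mathbb Ee^{Mh(Z-q^*)/27}\le e^{CMw}\,\mathbb E_{\xi\sim p_R}e^{Mh(\xi)/3}.$$
In one coordinate,
$$\mathbb Ee^{h(\xi_1)/(3R)}\le1+\mathbb E\Big[\frac{\xi_1^2}{3\sigma R}e^{|\xi_1|/(3R)}\Big]\le1+\frac{3R}\sigma .$$
The product over the coordinates is at most $e^{3MR^2/\sigma}$. Jensen's and Markov's inequalities now show that, with probability at least $1/2$,
$$h(Z-q^*)\le T:=C(w+R^2/\sigma).$$

*Step 3.* On this event, round each coordinate of $(q^*-Z)/\sigma$ toward zero, obtaining $v\in\mathbb Z^d$. Then
$$\sum_i|v_i|\le dT/\sigma,\qquad \|Z+\sigma v-q^*\|^2\le\sigma T.$$
The normalizing constant for $X$ is $(1+\frac2{d-1})^d\le e^3$. Hence
$$\mathbb P(X=v)\ge e^{-3}d^{-dT/\sigma}=e^{-3-M\sigma T},$$
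where we used $\sigma^2=R\log d$. Projection onto $\mathcal B$ does not increase the distance to $q^*$.

Since $dw/\sigma\le CM\sigma T$, the three steps together give
$$P_K(\|B-q^*\|^2\le\sigma T)\ge e^{-C-CM\sigma T}.$$
By (6.2), the expected gap is at most $C(\sigma T+1/M)$. Finally, $\sigma T=C(w\sigma+R^2)$ and $1/M=R/d\le w\sigma$. ∎

## 7 Proofs of Theorem 3.2 and Corollary 3.3

Discarding fewer than $k$ fixed vertices, we may assume that $k\mid n$. We may also assume that $n$ is large and $\rho n\ge\log^3n$, since otherwise $\Delta_n\ge c$ and both claims are trivial. Let $H$ be the matrix with entries $H_{ij}=W(x_i,x_j)$.

**Auxiliary Lemmata.**

**Lemma 7.1.** *Every $H\in[0,1]^{n\times n}$ satisfies $w(K(H))\le C\sqrt{\log k/k}$.*

*Proof.* Draw two independent samples $I,I'$, each consisting of $2k^2$ independent uniform vertices. Let $\mathcal M$ consist of the zero matrix and all matrices $(H_{i_aj_b})_{a,b\in[k]}$ with $i_a\in I$ and $j_b\in I'$. Then $\log|\mathcal M|\le Ck\log k$.

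Fix $\pi$. Both samples meet every class with probability at least $1-2ke^{-2k}\ge1/2$. On that event, choose $i_a$ uniformly among the terms of $I$ in class $a$, and choose $j_b$ likewise from $I'$. The resulting matrix has conditional mean $q_\pi(H)$. Therefore, for every $g$ and $\pi$,
$$\langle g,q_\pi(H)\rangle\le2\,\mathbb E_{I,I'}\max_{B\in\mathcal M}\langle g,B\rangle .$$
For Gaussian $g$, each $\langle g,B\rangle$ has variance at most $1/k^2$. So the expected maximum is at most $\sqrt{2\log|\mathcal M|}/k$. ∎

The next lemma concerns sampling alone, and we do not claim it as new. Such bounds originate in the testing of partition properties [7, 16]. A minimax comparison of fractional partitions is used for Max-Cut in [3].

**Lemma 7.2.** *For any random $\hat B\in\mathcal B$, possibly depending on the labels,*
$$\mathbb E\operatorname{exc}_W(\hat B)\le\mathbb E\operatorname{gap}_{K(H)}(\hat B)+C\sqrt{k/n}\,(\log n)^{3/2}.$$

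*Proof.* Fix an equipartition $\pi$ of $[0,1]$, and put $B=q_\pi(W)$. Assign vertex $i$ to class $\pi(x_i)$. The sum $n^{-2}\sum_{i,j}B_{\pi(x_i)\pi(x_j)}H_{ij}$ has mean at least $(1-1/n)\|B\|^2$. Balancing the classes moves at most $\sqrt{kn}$ vertices in expectation. Taking a supremum over $\pi$, we find
$$\mathbb E\operatorname{val}(K(H))\ge\operatorname{val}(K(W))-C\sqrt{k/n}.$$
It remains to bound $\Phi_{K(H)}-\Phi_{K(W)}$ from above, uniformly on $\mathcal B$.

Let $\mu$ be the empirical measure of the labels. Let $\mathcal F(\mu)$ consist of the functions
$$\phi(x)=c_0+\int W(x,y)u(y)\,d\mu(y)+\int W(x,y)u'(y)\,dy,\qquad|c_0|,|u|,|u'|\le1,$$
and put
$$\Gamma=\sup_{\phi_1,\dots,\phi_k\in\mathcal F(\mu)}\Big(\int\max_a\phi_a\,d\mu-\int\max_a\phi_a\,dx\Big).$$

An equipartition $\pi$ of the vertices splits $\mu$ into measures $\mu_a$ of mass $1/k$. Fractional partitions $(f_a)$, with $f_a\ge0$ and $\sum_af_a=1$, form a weak-* compact convex set. Write $\nu_a=\mu_a-f_a\,dx$ and $W\nu_a=\int W(\cdot,y)\,d\nu_a(y)$. By the minimax theorem,
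$$\min_f\sum_a\Big(|\nu_a([0,1])|+\|W\nu_a\|_{L^1(\mu)}+\|W\nu_a\|_{L^1(dx)}\Big)=\sup_\phi\min_f\sum_a\int\phi_a\,d\nu_a\le\Gamma .$$

For $B\in\mathcal B$, we have $\langle B,q_\pi(H)\rangle=\sum_{a,b}B_{ab}\iint W\,d\mu_a\,d\mu_b$. Replace $\mu_a$ by the minimizing $f_a\,dx$, one argument at a time. This changes the sum by at most $\Gamma$. Rebalancing the $f_a$ to have integral $1/k$ changes it by at most a further $2\Gamma$. The quotient of a balanced fractional partition is a limit of ordinary quotients: approximate $W$ by step functions and subdivide the steps. Hence $\Phi_{K(H)}-\Phi_{K(W)}\le6\Gamma$ on $\mathcal B$.

To bound $\mathbb E\Gamma$, introduce an independent sample with empirical measure $\mu'$. The class $\mathcal F(\mu+\mu')$ contains $\mathcal F(\mu)$. It is unchanged when corresponding points of the two samples are swapped. By symmetrization, $\mathbb E\Gamma$ is at most twice the expected Rademacher average of maxima of $k$ functions from this larger class.

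Given the samples, each such function has the form $\phi(x_i)=\langle\Psi_i,\varphi\rangle$. Here $\Psi_i$ and $\varphi$ have norm at most $2$ in the Hilbert space $\mathbb R\oplus L^2(\mu+\mu')\oplus L^2(dx)$. Apply the dual Sudakov inequality to the seminorm $\max_i|\langle\Psi_i,\cdot\rangle|$. It gives an $\alpha$-cover of these functions, in maximum norm on the sample, of size $\exp(C\log n/\alpha^2)$. Their $k$-fold maxima therefore have a cover of size $\exp(Ck\log n/\alpha^2)$. Dudley's entropy integral, truncated at $n^{-1/2}$, yields $\mathbb E\Gamma\le C\sqrt{k/n}(\log n)^{3/2}$. ∎

**Lemma 7.3.** *Let $A$ be the adjacency matrix of $G$, and let $\zeta=\max_\pi\|q_\pi(A/\rho)-q_\pi(H)\|_1$. Then $\mathbb E\zeta\le C\sqrt{\log k/(\rho n)}$.*

*Proof.* The variable $\zeta$ is the maximum of
$$n^{-2}\sum_{i,j}s_{\pi(i)\pi(j)}(A_{ij}/\rho-H_{ij})$$
over $\pi$ and sign matrices $s$. There are at most $k^n2^{k^2}\le e^{Cn\log k}$ choices. The diagonal contributes at most $1/n$. Given the labels, the rest is a sum of independent centered terms. These terms are bounded by $2/(\rho n^2)$, and their total variance is at most $2/(\rho n^2)$. Bernstein's inequality and a union bound finish the proof. ∎

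**Proof of Theorem 3.2.** Let $d=k^2$ and $M=N/256$. If $M<d$, output zero, which has excess risk at most $1$.

Otherwise, let $K_G$ be the set $K(A/\rho)$ with all entries clipped to $[0,1]$. Let $\mathcal H$ be the set of graphs of maximum degree at most $2\rho n$. Two graphs $G,G'\in\mathcal H$ differ in at most $4\rho n\,d_v(G,G')$ edges, so
$$d_H(K_G,K_{G'})\le8d_v(G,G')/n.$$
Both algorithms of Proposition 4.1, run on $K_G$, are therefore $\epsilon/2$-node-DP on $\mathcal H$. Extend them to all graphs by Proposition 2.1.

A Chernoff bound gives $\mathbb P(G\notin\mathcal H)\le ne^{-\rho n/3}\le1/n$. Clipping preserves $d_H(K_G,K(H))\le\zeta$. By (2.1) and Lemmas 7.2 and 7.3, either algorithm satisfies
$$\mathbb E\operatorname{exc}_W(\hat B)\le\mathbb E\big[1_{G\in\mathcal H}\operatorname{gap}_{K_G}(\hat B)\big]+C\Delta_n .\tag{7.1}$$

With the uniform base measure, the first term is at most $R\log(e/R)$, where $R=256k^2/N$.

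For Algorithm 1, Lemma 7.1 and the bound $\mathbb E\|g\|_\infty\le C\sqrt{\log k}$ give
$$w(K_G)\le C\sqrt{\log k/k}+C\zeta\sqrt{\log k}.$$
By Proposition 4.1, the first term in (7.1) is then at most
$$C\Big(\frac{k^4}{N^2}+\sqrt{\frac kN}\log k+\mathbb E\zeta\cdot\log k\Big).$$
Lemma 7.3 gives $\mathbb E\zeta\cdot\log k\le C\Delta_n$. Use whichever algorithm has the smaller bound for the given $k$ and $N$. ∎

**Proof of Corollary 3.3.** We have $\operatorname{Score}(\rho B,A)=\rho^2\Phi_{K(A/\rho)}(B)$ and $d_H(K(A/\rho),K(H))\le\zeta$. By (2.1), the hypothesis implies
$$\mathbb E\operatorname{gap}_{K(H)}(\hat B)\le\nu^2+4\mathbb E\zeta+\mathbb P(G\notin\mathcal H).$$
By Lemmas 7.2 and 7.3, the algorithm has expected excess risk at most $\nu^2+C\Delta_n$ for every $W$. Theorem 3.1 completes the proof. ∎

## References

The general theory of private optimization, of which excess risk is the standard measure, is developed in [1].

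1. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
2. A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
3. I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.
4. C. Borgs, J. Chayes, A. Smith. Private graphon estimation for sparse graphs. NIPS 2015. arXiv:1506.06162.
5. C. Borgs, J. Chayes, A. Smith, I. Zadik. Revealing network structure, confidentially: improved rates for node-private graphon estimation. FOCS 2018. arXiv:1810.02183. The extension result also appears in arXiv:1810.12518.
6. H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu, D. Steurer. Private graphon estimation via sum-of-squares. STOC 2024. arXiv:2403.12213.
7. O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.
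8. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
9. O. Klopp, I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078.
10. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
11. J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
12. L. Marchis, E. D'souza, T. Flídr, P.-L. Loh. Node-private community estimation in stochastic block models: tractable algorithms and lower bounds. arXiv:2605.15943.
13. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
14. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
15. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
16. A. Shapira, H. Stagni. A tight bound for testing partition properties. SODA 2024.
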